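# Exactness of two-step recursive modal forecasts: error symmetry, and a sharp slope threshold under normal errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-step modal forecasts are commonly computed by feeding each one-step conditional mode back into the model. We ask when this recursion returns the true conditional mode in an autoregression with independent, identically distributed errors. For linear first-order dynamics and an absolutely continuous unimodal error density, the two-step forecast is exact for every slope in $(-1,1)$ if and only if the density is symmetric. Positive slopes alone do not force symmetry, and we characterize the log-concave densities that are exact for all of them. For nonlinear dynamics with normal errors there is a sharp threshold. A regression function with Lipschitz constant at most $1/\sqrt2$ is exact at two steps, for every value of the one-step forecast, only if it is affine. Every larger bound admits exact functions that are analytic, increasing and not affine. No such Lipschitz functions exist for the conditional mean.

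**KEYWORDS** additivity of the mode, Liouville theorem, modal regression, nonlinear autoregression, recursive prediction

## 1 | INTRODUCTION

Daily epidemic counts are noisy and skewed, so their most likely future value can be a more useful forecast than their expectation. Building on modal regression (Kemp et al., 2020; Yao & Li, 2014), Ullah et al. (2022) modelled the conditional mode of log COVID-19 counts as a nonlinear trend plus a lagged term with slope $\eta$. They forecast up to 130 days ahead by treating each forecast as the next observation. Their Remark 5 cautions that modes do not add: the two-step error $\eta\epsilon_t+\epsilon_{t+1}$ need not have mode zero when each error does.

This caution raises a question about the model itself. *For which error laws and regression functions is the recursive forecast exactly the conditional mode?* Linear dynamics with symmetric unimodal errors are sufficient, by Wintner's theorem. We study how far each of these two requirements is necessary.

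The closest work is Galarza et al. (2026), on seasonal linear models with two-piece errors. They show that the recursion gives the joint mode of the future path, and describe the correction needed for the marginal mode. Their Proposition 6 shows that the correction vanishes under symmetry. It also vanishes at two steps for skewed normal and Laplace errors when the first moving-average weight is negative. These are sufficient conditions within a parametric family. For medians, Burdick (1972) deduced symmetry from the vanishing median of all linear combinations of two independent copies, under a moment condition. For means, the bias of recursive forecasts in nonlinear models is classical (Brown & Mariano, 1989). We know of no corresponding characterization for the mode.

For linear dynamics we give nonparametric criteria for two-step exactness at all positive slopes and at all negative slopes. Each criterion admits skewed laws, but together they force symmetry. Positive weights also force symmetry once three errors are combined.

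Our main result concerns nonlinear dynamics with normal errors. Here the recursive two-step *mean* forecast is exact for a Lipschitz regression function only if that function is affine. We prove that the same holds for the mode up to and including Lipschitz constant $1/\sqrt2$, and fails beyond it. Because $1/\sqrt2<1$, some stationary nonlinear autoregressions have exact two-step recursive modal forecasts from every state.

Section 2 defines exactness and treats linear dynamics. Section 3 treats nonlinear dynamics, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 | RECURSIVE MODAL FORECASTS

### 2.1 | Model and conditions

Consider
$$Y_t=c_t+r(Y_{t-1})+\epsilon_t, \tag{1}$$
where $c_t$ is deterministic and $\epsilon_t$ is independent of the past, with a fixed density $f$ whose mode is zero. The COVID-19 specification of Ullah et al. (2022) has $c_t=\alpha+\beta\log t+\gamma t^\delta$ and $r(y)=\eta y$, although they allow more general errors. We take the model as known, so estimation error plays no part.

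The recursive forecasts made at time $t$ are $m=c_{t+1}+r(Y_t)$ and then $c_{t+2}+r(m)$. The conditional density of $Y_{t+2}-c_{t+2}$ is
$$p(y\mid m)=\int f\{y-r(m+s)\}f(s)\,ds. \tag{2}$$

We call $r$ **exact** for $f$ if $r(m)$ is a global maximizer of $p(\cdot\mid m)$ for every $m\in\mathbb R$. All values of $m$ occur when $r$ is onto or the intercept is unrestricted. We use the following conditions.

**C1** The density $f$ is absolutely continuous, nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

**C2** The density $f$ is log-concave.

**C3** The density $f$ is that of $N(0,\sigma^2)$ for some $\sigma>0$.

*Condition C1* requires no moments. *Condition C2* is used only to pass from a critical point to a global mode. *Condition C3* is used in Section 3, where it isolates the effect of nonlinearity from that of skewness. We rely on two classical facts: convolution preserves symmetric unimodality (Wintner's theorem), and it preserves log-concavity (see Dharmadhikari & Joag-Dev, 1988).

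### 2.2 | Linear dynamics

Under C1, encode the two sides of $f$ by independent positive variables $R$ and $S$ with
$$P(R>x)=\frac{f(x)}{f(0)},\qquad P(S>x)=\frac{f(-x)}{f(0)},\qquad x\ge0.$$
Let $R'$ and $S'$ be independent copies. We say that the slope $\eta$ is exact if $r(y)=\eta y$ is exact, that is, if zero is a mode of $\eta\epsilon_1+\epsilon_2$.

**Theorem 1** *Assume C1.*

*(a) If every $\eta\in(0,1)$ is exact, then $R/S\overset d=S/R$. Under C2 the converse holds.*

*(b) If every $\eta\in(-1,0)$ is exact, then $R/R'\overset d=S/S'$. Under C2 the converse holds.*

*(c) Every $\eta\in(-1,1)$ is exact if and only if $f$ is symmetric about zero.*

**Theorem 2** *Assume C1.*

*(a) Zero is a mode of $\epsilon_1+b\epsilon_2+c\epsilon_3$ for all $1>b>c>0$ if and only if $f$ is symmetric about zero.*

*(b) Suppose also that $\mathbb E e^{\lambda|\epsilon_1|}<\infty$ for some $\lambda>0$. Then zero is a mode of $\sum_{j=0}^{k-1}\eta^j\epsilon_j$ for all $k$ and all $\eta\in(0,1)$ if and only if $f$ is symmetric about zero.*

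The sums in Theorem 2(a) are the three-step forecast errors of the stationary second-order autoregressions with coefficients $b$ and $c-b^2$. Those in Theorem 2(b) are the $k$-step errors of (1) with $r(y)=\eta y$. Part (b) is a short application of the classical expansion for the mode of a sum (Haldane, 1942; Hall, 1980), and is included for completeness.

The range of slopes in Theorem 1(c) cannot be reduced to its positive half, or to a compact subinterval.

**Proposition 1** *(a) The asymmetric density*
$$f(x)\propto\begin{cases}e^{-x^2/2},&x\ge0,\\ \tfrac12\big(e^{-x^2/3}+e^{-3x^2/4}\big),&x<0,\end{cases} \tag{3}$$
*satisfies C1 and C2, and every $\eta>0$ is exact for it.*

*(b) For each $a\in(0,1)$ there is an asymmetric density satisfying C1 and C2 for which every $|\eta|\le a$ is exact. For the same density, the recursive forecast is the conditional mode at every horizon when $|\eta|\le a/(1+a)$.*

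*Remark* 1 A two-piece density has $S\overset d=cR$ for a constant $c$, so it meets the criterion in Theorem 1(b). The two-step phenomenon of Galarza et al. (2026) therefore holds for every two-piece density satisfying C1 and C2. Theorem 1(b) also identifies all other densities in this class that share it: the characteristic functions of $\log R$ and $\log S$ must have the same modulus.

## 3 | NONLINEAR DYNAMICS WITH NORMAL ERRORS

Under C3 every affine $r$ is exact. For the mean there are no other Lipschitz solutions. Indeed, if $\mathbb E\,r(m+\epsilon_1)=r(m)$ for all $m$, then $r'$ is a bounded solution of $v=v*f$, and such solutions are constant (Choquet & Deny, 1960). For the mode, the answer depends on the slope.

**Theorem 3** *Assume C3, and let $|r(x)-r(y)|\le|x-y|/\sqrt2$ for all $x,y$. If $r$ is exact, then $r$ is affine. It is enough that $r(m)$ be a critical point of $p(\cdot\mid m)$ for every $m$.*

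**Theorem 4** *Assume C3 and fix $\eta>1/\sqrt2$. Let $z_*$ be the positive root of $e^{z/2}=1+\eta^2z$, and put $\omega_*=\{(1+\eta^2)z_*\}^{1/2}$. For every sufficiently small $\rho\ne0$ there is a real analytic exact function*
$$r_\rho(x)=\eta x+\sigma u_\rho(\omega_\rho x/\sigma), \tag{4}$$
*where $u_\rho$ is odd and $2\pi$-periodic. As $\rho\to0$, we have $\omega_\rho\to\omega_*$ and $u_\rho=\rho\sin+o(\rho)$ in the $C^1$ norm. For every $m$, the maximizer of $p(\cdot\mid m)$ is unique.*

Given $L>1/\sqrt2$, choose $\eta$ between $1/\sqrt2$ and $\min(L,1)$. For small $\rho$, the function (4) is increasing and not affine, and its Lipschitz constant is below $\min(L,1)$. Thus the constant in Theorem 3 is optimal. Since $r_\rho$ is a contraction, model (1) with a constant intercept has a stationary solution.

*Remark* 2 The following formal expansion explains the constant but is not used in the proofs. If $r$ has slope $\eta$ and small curvature $r''$ near $m$, the two-step mode exceeds $r(m)$ by approximately
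$$\frac{\sigma^2r''}{2}\cdot\frac{1-2\eta^2}{1+\eta^2}.$$
The first factor is the usual bias of the recursive mean forecast. The second changes sign at $|\eta|=1/\sqrt2$. The first-order condition for exactness is also the fixed-point equation of the bilateral filter of Tomasi and Manduchi (1998). Buades et al. (2006) found this type of sign change in small-window limits of such filters. Theorems 3 and 4 concern the full nonlocal equation.

*Remark* 3 In the proof of Theorem 3, $r'$ solves a linear integral equation whose kernel can take both signs, so the usual maximum principle is unavailable. The main step, Lemma 2, shows that the associated quadratic form is nevertheless positive throughout the Lipschitz class, including its boundary. We then apply the cut-off argument of Berestycki et al. (1997), which Hamel et al. (2017) used for nonlocal equations with nonnegative kernels.

## 4 | CONCLUDING REMARKS

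Neither symmetry nor linearity is necessary for a two-step recursive modal forecast to be exact. In the linear model under C1, symmetry becomes necessary when exactness is required for all stationary slopes. Under normal errors, linearity becomes necessary when the Lipschitz constant is at most $1/\sqrt2$, and under no larger bound.

Three questions remain open. We do not know whether finitely many horizons suffice in Theorem 2(b). We have not determined the slope threshold for errors other than normal ones. Finally, Theorem 4 concerns two steps only, and we do not know whether a nonaffine contraction with normal errors can be exact at all horizons.

## APPENDIX A | PROOFS FOR SECTION 2

In Theorems 1(c) and 2, symmetry is sufficient by Wintner's theorem. We prove the other assertions.

**Proof of Theorem 1.** For $\eta\ne0$, let $p_\eta$ be the density of $\eta\epsilon_1+\epsilon_2$. Since $f'$ is integrable and $f$ is bounded, $p_\eta$ is continuously differentiable, and
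$$p_\eta'(0)=|\eta|^{-1}\int f'(x)f(-x/\eta)\,dx.$$
The densities of $R$ and $S$ are $-f'(x)/f(0)$ and $f'(-x)/f(0)$. Splitting the integral at zero gives
$$\frac{|\eta|\,p_\eta'(0)}{f(0)^2}=\begin{cases}P(S/R<\eta)-P(R/S<\eta),&\eta>0,\\ P(S/S'<|\eta|)-P(R/R'<|\eta|),&\eta<0.\end{cases} \tag{5}$$

All four ratios have continuous laws. The first line vanishes on $(0,1)$ exactly when $\log(R/S)$ is symmetric. The variables $\log(R/R')$ and $\log(S/S')$ are always symmetric, so the second line vanishes on $(-1,0)$ exactly when they have the same law. Under C2, $p_\eta$ is log-concave and positive at zero, so $p_\eta'(0)=0$ makes zero a global maximizer. This proves (a) and (b).

For (c), let $g$ and $h$ be the characteristic functions of $\log R$ and $\log S$. Parts (a) and (b) give $g\bar h=\bar gh$ and $|g|=|h|$. Multiplying the first identity by $gh$ gives $g^2|h|^2=|g|^2h^2$, and hence $g^2=h^2$. Therefore $RR'\overset d=SS'$.

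Now $\mathbb ER+\mathbb ES=1/f(0)<\infty$. For $0\le s\le1$ we thus have $(\mathbb ER^s)^2=(\mathbb ES^s)^2<\infty$, and so $\mathbb ER^s=\mathbb ES^s$. Uniqueness of the Mellin transform gives $R\overset d=S$, which is the symmetry of $f$. ∎

**Proof of Theorem 2.** Let $\phi$ be the characteristic function of $f$. By C1, $|\phi(t)|\le\min\{1,2f(0)/|t|\}$.

(a) The argument is a multiplicative version of recovery from a triple correlation (Jaming & Kolountzakis, 2003). For $a,b,c>0$, the density of $a\epsilon_1+b\epsilon_2+c\epsilon_3$ has derivative at zero equal to
$$\frac1\pi\int_0^\infty t\,\mathrm{Im}\{\phi(at)\phi(bt)\phi(ct)\}\,dt. \tag{6}$$
This expression is continuous, symmetric and homogeneous in $(a,b,c)$. The hypothesis therefore makes it vanish for all positive triples.

For $0<s<1$ put $\Phi(s)=\int_0^\infty t^{s-1}\phi(t)\,dt$, which converges absolutely. Let $s_1,s_2,s_3\in(0,1)$ have sum 2. Set $a=1$ in (6), multiply by $b^{s_2-1}c^{s_3-1}$ and integrate over $b,c>0$. Fubini's theorem gives
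$$\mathrm{Im}\{\Phi(s_1)\Phi(s_2)\Phi(s_3)\}=0. \tag{7}$$

Inserting a factor $e^{-\lambda t}$ in the definition of $\Phi$ and letting $\lambda\downarrow0$ shows that
$$\Phi(s)=\Gamma(s)\{e^{i\pi s/2}M_+(s)+e^{-i\pi s/2}M_-(s)\},\qquad M_\pm(s)=\int_0^\infty x^{-s}f(\pm x)\,dx.$$
Both $M_+$ and $M_-$ are positive. Hence $\theta(s)=\arg\Phi(s)$ is smooth and satisfies $|\theta(s)|<\pi s/2$. By (7), $\theta(s_1)+\theta(s_2)+\theta(s_3)$ is a multiple of $\pi$. Its modulus is less than $\pi$, so it is zero.

Differentiating with $s_3$ fixed gives $\theta'(s_1)=\theta'(s_2)$ whenever $s_1+s_2>1$. Any two points of $(0,1)$ have a common such partner near 1, so $\theta$ is affine. Since $\theta(0+)=0$ and $3\theta(2/3)=0$, we obtain $\theta\equiv0$. Thus $M_+=M_-$ on $(0,1)$, and $f$ is symmetric.

(b) Fix $k\ge3$ and let $\eta\uparrow1$. By Fourier inversion the densities converge uniformly, so zero is a mode of $f^{*k}$. The local central limit theorem then forces $\mathbb E\epsilon_1=0$. Moreover,
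$$\int_0^\infty t\,\mathrm{Im}\{\phi(t)^k\}\,dt=0\qquad(k\ge3). \tag{8}$$

Suppose $f$ is asymmetric. Since $\phi$ is analytic, $\arg\phi(t)\sim ct^j$ as $t\to0$, with $c\ne0$ and $j\ge3$. Outside a small neighbourhood of zero, the contribution to (8) is exponentially small in $k$. Inside it, substitute $t=x/\sqrt k$. By dominated convergence, $k^{j/2}$ times the integral in (8) tends to
$$c\int_0^\infty x^{j+1}e^{-\mathrm{Var}(\epsilon_1)x^2/2}\,dx\ne0,$$
a contradiction. ∎

**Proof of Proposition 1.** (a) The density (3) is continuously differentiable, with $f'(0)=0$. It is log-concave on $x>0$, and on $x<0$
$$(\log f)''\le-\tfrac23+\tfrac{25}{36}x^2e^{-5x^2/12}\le-\tfrac23+\tfrac5{3e}<0.$$
So C1 and C2 hold. Here $S\overset d=TR'$, where $T>0$ is independent of $(R,R')$ and $T^2$ equals $2/3$ or $3/2$ with equal probability. Since $T\overset d=1/T$, we have $S/R\overset d=R/S$. By (5) and C2, every $\eta>0$ is exact.

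(b) Take a nonzero smooth $\zeta$ with compact support in $(a,1)$ such that $\int\zeta=\int x\zeta=0$ and $|\zeta''|\le1$. Let $f(x)=\frac34(1-x^2)+\zeta(x)$ on $[-1,1]$, and $f=0$ elsewhere. This density is concave on its support, is asymmetric, and has mean and mode zero. Also $f'(x)=-\frac32x$ on $[-a,a]$.

The $k$-step error has the law of $\epsilon_0+W$, where $W=\sum_{j=1}^{k-1}\eta^j\epsilon_j$. In both stated cases $|W|\le a$. The density of $\epsilon_0+W$ is log-concave and positive at zero, and its derivative there is $\mathbb Ef'(-W)=\frac32\mathbb EW=0$. ∎

## APPENDIX B | PROOF OF THEOREM 3

Replacing $r(x)$ by $r(\sigma x)/\sigma$ preserves the Lipschitz constant, so we take $\sigma=1$ from now on. Write $D_sa(x)=a(x+s)-a(x)$, let $\|\cdot\|$ be the $L^2(\mathbb R)$ norm, and put
$$w(s)=e^{-s^2/2},\qquad\psi(z)=ze^{-z^2/2},\qquad G(q)=(1-q)e^{-q/2}.$$
Then $\psi'(z)=G(z^2)$. By (2), $r(x)$ is a critical point of $p(\cdot\mid x)$ if and only if
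$$\int_{\mathbb R}\psi\{D_sr(x)\}\,w(s)\,ds=0. \tag{9}$$

A Gaussian integration gives, with $z=\omega^2/(1+\eta^2)$,
$$\Sigma_\eta(\omega):=\int_{\mathbb R}G(\eta^2s^2)w(s)(1-\cos\omega s)\,ds=\frac{\sqrt{2\pi}}{(1+\eta^2)^{3/2}}\big\{1-(1+\eta^2z)e^{-z/2}\big\}. \tag{10}$$

For real $a\in L^2(\mathbb R)$ define
$$Q(a)=\int_0^\infty w(s)\int G\{(D_sr)^2\}(D_sa)^2\,dx\,ds,\qquad Q_0(a)=\int_0^\infty w(s)G(s^2/2)\|D_sa\|^2\,ds.$$
Thus $Q_0$ is the form $Q$ for the extreme linear function $r(x)=x/\sqrt2$.

**Lemma 1** *For $h>0$, we have $\|D_h^2a\|^2\le B(h)Q_0(a)$, where $B(h)=12+18h^2+13.5h^4$.*

*Proof.* By Plancherel's theorem, $Q_0$ has Fourier multiplier $\Sigma=\Sigma_{1/\sqrt2}$. Use $\sqrt{2\pi}(2/3)^{3/2}>4/3$ in (10), together with $e^x\ge1+x+x^2/2$ at $x=\omega^2/3$. This gives
$$\Sigma(\omega)\ge\frac43\cdot\frac{\omega^4}{\omega^4+6\omega^2+18}.$$
The multiplier of $\|D_h^2a\|^2$ is $y^2$, where $y=4\sin^2(\omega h/2)\le\min(4,\omega^2h^2)$. Hence
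$$\frac{y^2}{\Sigma(\omega)}\le\frac34\Big(y^2+\frac{6y^2}{\omega^2}+\frac{18y^2}{\omega^4}\Big)\le\frac34(16+24h^2+18h^4)=B(h).\qquad∎$$

**Lemma 2** *If $r$ has Lipschitz constant at most $1/\sqrt2$, then $Q(a)\ge0.08\,Q_0(a)$ for all real $a\in L^2(\mathbb R)$.*

*Proof.* For an interval $I=[x,x+s]$, let $r_I$ and $a_I$ be the increments of $r$ and $a$ over $I$. Define
$$d_I=s^2/2-r_I^2\ge0,\qquad\ell_I=G(s^2/2)-G(r_I^2),\qquad U(s)=\int d_Ia_I^2\,dx.$$
Then
$$Q(a)=Q_0(a)-\int_0^\infty w(s)\int\ell_Ia_I^2\,dx\,ds. \tag{11}$$
Short intervals produce a gain in (11), whereas long ones may produce a loss. We bound the loss by the gain on shorter subintervals plus a fraction of $Q_0(a)$.

From $G'(q)=\frac12(q-3)e^{-q/2}$ we see that $G$ is convex on $[0,5]$, that $G'\le e^{-5/2}<1/12$, and that $\min G=G(3)>-0.45$. Also $-G(q)\le\frac14q^2e^{-q/2}\le q/4$.

*Step 1: $s\le\sqrt6$.* Convexity gives $-\ell_I\ge-G'(s^2/2)\,d_I$. These intervals therefore add at least
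$$\int_0^{\sqrt6}\kappa(h)U(h)\,dh,\qquad\kappa(h)=\tfrac14(6-h^2)e^{-3h^2/4}, \tag{12}$$
to the right side of (11).

For $s>\sqrt6$ we have $G(s^2/2)<0$, and the facts above give
$$\ell_I^+\le\min\Big\{\frac{d_I}{12},\ \frac{r_I^2}4,\ e^{-5/2}\Big(\frac{s^2}2-3\Big),\ 0.45\Big\}. \tag{13}$$

*Step 2: $\sqrt6<s\le4.8$.* Let $J$ and $K$ be the two halves of $I$. If $r_Jr_K\ge0$, then $r_Jr_K\ge\min(r_J^2,r_K^2)$, so
$$d_I=d_J+d_K+2(s^2/8-r_Jr_K)\le3(d_J+d_K).$$
If $r_Jr_K<0$, then $r_I^2\le|r_J^2-r_K^2|\le d_J+d_K$. In either case, (13) gives $\ell_I^+\le(d_J+d_K)/4$. We can thus split $\ell_I^+$ into two nonnegative parts, at most $d_J/4$ and $d_K/4$ respectively.

For the first part write $a_I=2a_J+(a_K-a_J)$, and for the second write $a_I=2a_K-(a_K-a_J)$. The inequality $(y+z)^2\le\frac53y^2+\frac52z^2$ yields
$$\ell_I^+a_I^2\le\tfrac53(d_Ja_J^2+d_Ka_K^2)+\tfrac52\ell_I^+(a_K-a_J)^2. \tag{14}$$

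Integrate against $w(s)\,dx\,ds$. With $h=s/2$, the first term of (14) contributes
$$\int_{\sqrt{1.5}}^{2.4}\tfrac{20}3e^{-2h^2}U(h)\,dh\le\int_{\sqrt{1.5}}^{2.4}\kappa(h)U(h)\,dh. \tag{15}$$
The inequality holds because $(6-h^2)e^{5h^2/4}\ge80/3$ on this range. Indeed, this function is log-concave in $h^2$ and exceeds 29 at both endpoints.

For the second term of (14), use (13) and Lemma 1. Substitute $y=s^2/2-3$, so that $ds\le dy/\sqrt6$ and $B(s/2)=69.375+29.25y+3.375y^2$. The contribution is at most $Q_0(a)$ times
$$\frac{5e^{-11/2}}{2\sqrt6}\int_0^\infty y\,(69.375+29.25y+3.375y^2)e^{-y}\,dy=\frac{5e^{-11/2}}{2\sqrt6}\times148.125<0.62. \tag{16}$$

*Step 3: $s>4.8$.* Let $n\ge9$ satisfy $0.6(n-1)<s\le0.6n$. Cut $I$ into $n$ equal pieces, and call the union of two adjacent pieces a window. We claim that some window $J$ satisfies $d_I\le n^2d_J$.

Let $b_i\in[-1,1]$ be $\sqrt2$ times the average slope of $r$ on piece $i$. Let $\bar b$ and $b_J$ be the averages of the $b_i$ over $I$ and over $J$. The claim reads $1-\bar b^2\le4(1-b_J^2)$.

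If $b_ib_{i+1}\le0$ for some $i$, the corresponding window has $|b_J|\le1/2$, and the claim holds. Otherwise all the $b_i$ have one sign, say positive. Choose a window containing a piece with $b_i\le\bar b$. Then
$$1-b_J^2\ge1-b_J\ge\tfrac12(1-\bar b)\ge\tfrac14(1-\bar b^2),$$
which proves the claim.

Let $a_i$ be the increment of $a$ on piece $i$. Every window satisfies $|a_I-\frac n2a_J|\le n\sum_{i<n}|a_{i+1}-a_i|$. By the Cauchy–Schwarz inequality,
$$a_I^2\le\tfrac12n^2a_J^2+2n^3\sum_{i<n}(a_{i+1}-a_i)^2.$$
Combining this with the claim and (13) gives
$$\ell_I^+a_I^2\le\frac{n^4}{24}\sum_{\text{windows }J}d_Ja_J^2+0.9\,n^3\sum_{i<n}(a_{i+1}-a_i)^2.$$
Since $B(s/n)\le B(0.6)<21$, Lemma 1 yields
$$\int\ell_I^+a_I^2\,dx\le\frac{n^5}{24}U(2s/n)+18.9\,n^4Q_0(a).$$

Put $w_n=e^{-0.18(n-1)^2}$. On the $n$th range of $s$ we have $w(s)\le w_n$, and the integral of $w$ over that range is at most $w_n/4.8$. Also $w_9<10^{-5}$, and successive terms of $\sum_{n\ge9}n^6w_n$ have ratio at most $(10/9)^6e^{-3.06}<0.1$. Hence $\sum n^6w_n<6$ and $\sum n^4w_n<6/81$. The total loss from $s>4.8$ is therefore at most
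$$\frac6{48}\int_0^{1.2}U(h)\,dh+\frac{18.9\times6}{4.8\times81}Q_0(a)\le\int_0^{1.2}\kappa(h)U(h)\,dh+0.30\,Q_0(a), \tag{17}$$
because $\kappa\ge\kappa(1.2)>1/8$ on $[0,1.2]$.

The ranges of $h$ in (15) and (17) are disjoint subsets of $[0,\sqrt6]$, so the gain (12) covers both integrals. By (11), (16) and (17), $Q(a)\ge(1-0.62-0.30)Q_0(a)$. ∎

**Proof of Theorem 3.** Let $v=r'$, so that $|v|\le1/\sqrt2$ almost everywhere. The functions $x\mapsto\psi\{D_sr(x)\}$ are Lipschitz uniformly in $s$. By Fubini's theorem we may differentiate (9), which gives
$$\int_{\mathbb R}G\{(D_sr(x))^2\}\,D_sv(x)\,w(s)\,ds=0\qquad\text{for almost every }x.$$

Let $\chi=\chi_N$ equal one on $[-N,N]$, vanish outside $[-2N,2N]$ and be linear in between. Multiply the last equation by $\chi^2v$, integrate in $x$, and use the symmetry of the kernel in $x$ and $x+s$. We obtain
$$\int_0^\infty w(s)\int G\{(D_sr)^2\}\,D_sv\,D_s(\chi^2v)\,dx\,ds=0.$$
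Direct expansion shows that
$$\{D_s(\chi v)\}^2-D_sv\,D_s(\chi^2v)=v(x)v(x+s)(D_s\chi)^2.$$
Since $|G|\le1$ and $\|D_s\chi\|^2\le s^2\|\chi'\|^2=2s^2/N$, it follows that
$$Q(\chi_Nv)\le\frac1N\int_0^\infty s^2w(s)\,ds\longrightarrow0.$$

By Lemmas 1 and 2, $\|D_h^2(\chi_Nv)\|\to0$ for each $h>0$. Hence $D_h^2v=0$ almost everywhere, and so $v(x+jh)=v(x)+jD_hv(x)$ for all $j\ge1$ and almost every $x$. As $v$ is bounded, $D_hv=0$ almost everywhere. This holds for every $h$, so $v$ is constant and $r$ is affine. ∎

## APPENDIX C | PROOF OF THEOREM 4

We use Theorem 1.7 of Crandall and Rabinowitz (1971) in the following form. Let $X$ be a Banach space, and let $F:X\times(0,\infty)\to X$ be $C^2$ with $F(0,\omega)=0$ for all $\omega$. Suppose that $F_u(0,\omega_*)$ has kernel spanned by $u_0\neq0$ and range of codimension one, and that $F_{u\omega}(0,\omega_*)u_0$ is not in this range. Then $F$ has zeros $(u_\rho,\omega_\rho)$ for all small $\rho$, with $u_\rho=\rho u_0+o(\rho)$ and $\omega_\rho\to\omega_*$.

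*Solving the first-order condition.* Take $\sigma=1$. Let $X$ be the space of odd $2\pi$-periodic $C^1$ functions, and set
$$F(u,\omega)(\theta)=\int_{\mathbb R}\psi\{\eta s+u(\theta+\omega s)-u(\theta)\}\,w(s)\,ds.$$
If $F(u,\omega)=0$, then $r(x)=\eta x+u(\omega x)$ satisfies (9) for all $x$. Since $\psi$ is odd and $w$ is even, $F$ maps into $X$ and $F(0,\omega)=0$.

The substitution $t=\omega s$ removes $\omega$ from the argument of $u$. All derivatives of $\psi$ are bounded and $w$ is Gaussian, so differentiation under the integral then shows that $F$ is smooth.

The linearization is
$$F_u(0,\omega)u(\theta)=\int_{\mathbb R}G(\eta^2s^2)w(s)\{u(\theta+\omega s)-u(\theta)\}\,ds.$$
This is a convolution with a smooth kernel, which is compact on $X$, minus $\sqrt{2\pi}(1+\eta^2)^{-3/2}$ times the identity. It is therefore Fredholm of index zero. It multiplies the $j$th sine coefficient of $u$ by $-\Sigma_\eta(j\omega)$.

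Because $\eta^2>1/2$, the strictly convex function $e^{z/2}-1-\eta^2z$ has exactly one positive zero, and that zero is simple. By (10), $\omega_*$ is the only positive zero of $\Sigma_\eta$, and $\Sigma_\eta'(\omega_*)\ne0$. So the kernel of $F_u(0,\omega_*)$ is spanned by $\sin\theta$, and its range consists of the functions whose first sine coefficient vanishes. Finally,
$$F_{u\omega}(0,\omega_*)\sin\theta=-\Sigma_\eta'(\omega_*)\sin\theta$$
lies outside this range. The cited theorem now provides solutions (4) of (9).

*The critical point is the global mode.* Let $p_0$ be the $N(0,1+\eta^2)$ density. By (2),
$$p(y\mid m)=\mathbb E\,f\big[y-\eta m-\eta\epsilon_1-u_\rho\{\omega_\rho(m+\epsilon_1)\}\big].$$
Since $f'$ and $f'''$ are bounded, both $p(y\mid m)-p_0(y-\eta m)$ and its second derivative in $y$ are $O(\rho)$, uniformly in $(y,m)$.

Now $p_0''$ is negative and bounded away from zero on $[-1,1]$, and $p_0(0)>\sup_{|y|\ge1}p_0(y)$. For small $\rho$ and every $m$, it follows that $p(\cdot\mid m)$ is strictly concave on $|y-\eta m|\le1$ and attains its global maximum only there. The critical point $r_\rho(m)=\eta m+O(\rho)$ lies in this interval, so it is the unique global maximizer.

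*Analyticity.* The function $p(y\mid m)=\int f\{y-r_\rho(x)\}f(x-m)\,dx$ is real analytic in $(y,m)$. Along the continuous curve $y=r_\rho(m)$ we have $\partial_yp=0$ and $\partial_y^2p<0$. The analytic implicit function theorem shows that $r_\rho$ is real analytic. ∎
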